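# Optimal normalized cuts of Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized cut is the objective behind spectral clustering. Its relaxations have been analyzed in detail, but its minimizer has not been identified even for a mixture of two Gaussians. We study this minimizer for the Gaussian similarity kernel at a fixed bandwidth. For a balanced mixture of two spherical Gaussians, we prove that the unique optimal partition is the *Bayes classifier*, at every separation, bandwidth and dimension. On the line, every optimal cut is a threshold, for *every* distribution and every data set. For unequal weights, and for any number of components with collinear means, optimal cuts are hyperplanes under explicit separation conditions. The proofs use Gaussian noise stability, the Neyman–Pearson lemma and total positivity. We also show that the exact normalized cut of a sample converges to these partitions.

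## 1 Introduction

Many clustering methods join similar data points by weighted edges and look for a sparse cut in the resulting graph. The standard criterion is the *normalized cut* of Shi and Malik [19]. Let $P$ be a probability measure on $\mathbb R^d$ that is not a point mass, and let $k(x,y)=\exp(-\|x-y\|^2/2h^2)$ be the similarity at bandwidth $h>0$. A random edge $(X,Y)$ has law
$$Q(dx,dy)\propto k(x,y)\,P(dx)\,P(dy),$$
and we write $m$ for its marginal. For a set with $0<P(S)<1$, define
$$\operatorname{Ncut}(S)=\frac{Q(S\times S^c)}{m(S)}+\frac{Q(S\times S^c)}{m(S^c)}=\frac{Q(S\times S^c)}{m(S)\,m(S^c)}. \tag{1}$$
When $P$ is an empirical measure, this is the usual normalized cut of the kernel matrix, diagonal included. When $P$ is the data distribution, the minimizer of (1) is the partition that the method estimates.

What is this partition for a Gaussian mixture? Is its boundary flat? Does it agree with the Bayes classifier? Can it depend on coordinates that contain only noise?

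These questions are difficult because (1) is minimized over all measurable sets. Eigenvalue bounds are not tight, since the eigenfunctions are not indicators. Rearrangement at a fixed volume also fails. Among three distant clusters on a line, the cheapest set of a prescribed volume can be the middle cluster. Finally, Gaussian isoperimetry controls the edges inside each component, but the graph also has edges *between* components, and a half-space that separates the components cuts many of them.

**Contributions.**

1. For two balanced Gaussian components, the optimal normalized cut *is the Bayes classifier*, with no condition on the parameters. For unequal weights it is a half-space, under a separation condition that vanishes as the weights become equal (Theorem 4.1).
2. On the line, *every optimal cut is a threshold*, with no assumption on $P$ (Theorem 5.1).
3. For any number of components, a sufficiently sparse optimal cut *ignores all noise coordinates*. If the means are collinear, it is a half-space (Theorem 6.1).
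4. Empirical minimizers converge to these half-spaces. In the balanced model they *attain the Bayes error* (Theorem 7.1).

Sections 2 and 3 cover earlier work and preliminaries. Sections 4 to 7 prove the four results in order, and the appendix contains three one-dimensional Gaussian estimates.

## 2 Related work

**Relaxations.** The consistency of spectral clustering is established in [20], and [18] describes the spectral embedding of mixtures with small overlap. Ling and Strohmer [12] give separation conditions under which a semidefinite program certifies an optimal graph cut. We study the unrelaxed objective, and our balanced result allows arbitrary overlap.

**Limits of graph cuts.** The works [15, 13] compute the limit of the cut induced by a fixed surface or hyperplane as the graph becomes local. The works [1, 9] show that optimal graph cuts converge to minimizers of continuum problems. These results reduce clustering to a variational problem, but do not solve that problem for Gaussian mixtures.

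**Isoperimetry of Gaussian mixtures.** The closest results concern local notions of boundary. Cañete, Miranda and Vittone [5, Question 6] asked whether half-spaces are isoperimetric for Gaussians centered on a line, and [2] studies the case of two components. Zhang and Evans [22] show that half-spaces have the smallest Euclidean enlargements under a balanced two-component mixture. Liehr [11] determines the Cheeger constant of every two-component mixture.

The functionals in these papers are linear in $P$, so they split into one Gaussian term per component. The cut in (1) is nonlocal and quadratic in $P$, and it does not reduce to them even as $h\to0$. To our knowledge, its minimizer was not known for any nontrivial Gaussian mixture.

**One-dimensional clustering.** Thresholds are optimal on the line for 2-means [8] and for the local Cheeger problem [3]. Theorem 5.1 is the counterpart for a complete similarity graph.

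**Techniques.** Dobriban, Hassani, Hong and Robey [7] pair Gaussian isoperimetry with the Neyman–Pearson lemma to show that linear classifiers are optimally robust. Section 4 uses this pairing, with noise stability [4] in place of isoperimetry. Lemma 3.1 is the kernel $k$-means step of [6]. The decomposition in Section 6 follows the tensorization of maximal correlation [21].

## 3 Notations and preliminaries

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and we identify sets that agree $P$-almost everywhere. Throughout,
$$\lambda=\inf_S\operatorname{Ncut}(S),$$
and a set attaining $\lambda$ is called *optimal*.

For bounded $f,g$, let $\langle f,g\rangle=\mathbb E_Q f(X)g(Y)$ and $m(f)=\langle f,1\rangle$. This is an inner product, because $k$ has a positive Fourier transform. In particular $\langle f,f\rangle\ge m(f)^2$, with equality only for constant $f$.

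For $0\le f\le1$ with $0<m(f)<1$, put
$$N(f)=\frac{m(f)-\langle f,f\rangle}{m(f)(1-m(f))}=2-\frac{\langle f,f\rangle}{m(f)}-\frac{\langle 1-f,1-f\rangle}{m(1-f)}.$$
Then $N(1_S)=\operatorname{Ncut}(S)$. Also $N(f)\le 1$, with equality only for constant $f$, so $\lambda<1$. Let $\deg(x)=\int k(x,y)P(dy)$ and $Tf(x)=\int k(x,y)f(y)P(dy)/\deg(x)$.

**Lemma 3.1 (Rounding).** *We have $N(f)\ge\lambda$. If equality holds, then $f$ is the indicator of $\{Tf>\kappa\}$ for some $\kappa$.*

*Proof.* We may assume that $f$ is not constant. Let $f_1=f/m(f)$ and $f_0=(1-f)/m(1-f)$. For $0\le g\le 1$, expanding the squared norm of $g-m(g)f_1$ gives
$$\langle g,g\rangle/m(g)\ge2\langle g,f_1\rangle-m(g)\langle f_1,f_1\rangle,$$
where $0/0=0$. The same holds for $1-g$ and $f_0$.

The sum of the two right sides is affine in $g$ and equals $2-N(f)>1$ at $g=f$. Since $f_1-f_0$ is a positive multiple of $f-m(f)$, this sum is maximized by the indicator of a set $S=\{Tf>\kappa\}$. Hence $S$ is nontrivial and $\operatorname{Ncut}(S)\le N(f)$. Equality forces $1_S=m(S)f_1$ and $1_{S^c}=m(S^c)f_0$, so $f=1_S$. ∎

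A *Gaussian mixture* is a finite sum $P=\sum_ip_i\,\mathcal N(\theta_i,\sigma^2I_d)$ with all $p_i>0$.

**Lemma 3.2 (Existence).** *For a Gaussian mixture, $\int dP/\deg<\infty$ and an optimal set exists.*

*Proof.* The integral is finite because, for every $i$, $\deg(x)$ is at least a constant times $\exp(-\|x-\theta_i\|^2/2(\sigma^2+h^2))$. For any $P$, the bound $k\le 1$ and Cauchy–Schwarz give
$$1-N(f)\le\frac{\langle f,f\rangle}{m(f)}\le\frac{(\int f\,dP)^2}{\int f\deg\,dP}\le\int\frac{f}{\deg}\,dP. \tag{2}$$
Apply this to $f$ and $1-f$. Since $\lambda<1$, the volumes of a minimizing sequence stay away from $0$ and $1$. Both $m(f)$ and $\langle f,f\rangle$ converge along weak-$*$ convergent sequences, because $k$ is bounded. A weak-$*$ limit point therefore has $N(f)=\lambda$, and Lemma 3.1 applies. ∎

For a Gaussian mixture, set
$$r=\frac{\sigma^2}{\sigma^2+h^2},\qquad s=\sqrt{1-r^2}.$$
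Completing the square shows that $Q=\sum_{i,j}W_{ij}Q_{ij}$, where
$$W_{ij}\propto p_ip_j\exp\Big(-\frac{\|\theta_i-\theta_j\|^2}{2(2\sigma^2+h^2)}\Big). \tag{3}$$
Under $Q_{ij}$, the pair $(X,Y)$ is Gaussian with means $\frac{\theta_i+r\theta_j}{1+r}$ and $\frac{\theta_j+r\theta_i}{1+r}$. Each vector has covariance $\frac{\sigma^2}{1+r}I_d$, and the cross-covariance is $r$ times this matrix.

Let $Z,Z'$ be standard normal variables with correlation $r$, and let $J(a,b)=\Pr(Z\le a,Z'\le b)$. We use two classical results.

* **Borell's inequality** [4]; see also [14]. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $rI_d$. If $\Pr(G\in A)=\Phi(a)$ and $\Pr(G'\in B)=\Phi(b)$, then $\Pr(G\in A,G'\in B)\le J(a,b)$. Parallel half-spaces with the same orientation give equality.
* **The Neyman–Pearson lemma.** Let $\theta\ne\theta'$, and suppose $S$ has probability $\Phi(a)$ under $\mathcal N(\theta,I_d)$ and $\Phi(b)$ under $\mathcal N(\theta',I_d)$, with $a,b$ finite. Then $|a-b|\le\|\theta-\theta'\|$. Equality holds only if $S$ is a half-space with normal $\pm(\theta-\theta')$.

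## 4 Optimal normalized cuts for two components

We begin with the model
$$P=p_+\mathcal N(\mu,\sigma^2I_d)+p_-\mathcal N(-\mu,\sigma^2I_d),\qquad\mu\ne0. \tag{4}$$

### 4.1 Optimality of half-spaces

**Theorem 4.1 (Optimal cuts for two components).** *Suppose $P$ follows (4) and*
$$\alpha:=\frac{\|\mu\|^2}{\sigma^2+h^2}\ \ge\ 4\,\Big|\log\frac{p_+}{p_-}\Big|. \tag{5}$$
*Then every optimal set is a half-space with normal $\pm\mu$.*

*If $p_+=p_-$, then (5) always holds, and the only optimal sets are $\{x:\mu^\top x>0\}$ and its complement.*

**No density gap is needed.** When $\|\mu\|<\sigma$, the balanced mixture is unimodal. The optimal cut then passes through the mode, and it is still the Bayes classifier.

**The bandwidth does not matter.** In the balanced model the optimal partition is the same for all $h$. Condition (5) does not involve $d$ and does not deteriorate as $h\to0$.

### 4.2 Proof of Theorem 4.1

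We summarize a set by four numbers and bound its cut in terms of them. Some values of these numbers correspond to no partition, so the main task is to show that the resulting relaxation is tight.

We may assume $d\ge2$. The case $d=1$ follows by adding a noise coordinate, which preserves the normalized cut of sets that ignore it.

#### 4.2.1 A four-dimensional relaxation

Rotate $\mu$ to the direction $e_1$ and multiply all coordinates by $\sqrt{1+r}/\sigma$. Put
$$t=\frac{\|\mu\|}{\sigma\sqrt{1+r}},\qquad D=2rt,\qquad\text{so that}\quad\alpha=r(1+r)t^2.$$
For $i,j\in\{\pm1\}$, the vector $X$ now has law $\mathcal N(t(i+rj)e_1,I_d)$ under $Q_{ij}$.

The *table* of a set $S$ has entries $u_{ij}=\Phi^{-1}(Q_{ij}(X\in S))$. By the Neyman–Pearson lemma,
$$|u_{i+}-u_{i-}|\le D\qquad\text{for }i=\pm. \tag{6}$$
Let $\mathcal U$ be the set of tables in which each row $(u_{i+},u_{i-})$ is either finite and satisfies (6), or equals $\pm(\infty,\infty)$. This set is compact. On it, define the continuous functions
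$$v(u)=\sum_{i,j}W_{ij}\Phi(u_{ij}),\qquad C(u)=v(u)-\sum_{i,j}W_{ij}J(u_{ij},u_{ji}),\qquad\Psi=C-\lambda v(1-v).$$
If $u$ is the table of $S$, then $m(S)=v(u)$, and Borell's inequality gives $Q(S\times S^c)\ge C(u)$. Thus
$$\Psi(u)\le0\quad\text{for the table of every optimal set.} \tag{7}$$

In the other direction, take parallel half-spaces $S_i=\{n^\top x>c_i\}$ with $\|n\|=1$ and $c_i\in[-\infty,\infty]$. Let $\eta_i(x)\in(0,1)$ be the posterior probability of component $i$, and put
$$f=\eta_+1_{S_+}+\eta_-1_{S_-},\qquad u_{ij}=t(i+rj)n_1-c_i.$$
Then $m(f)=v(u)$ and $\langle f,f\rangle=\sum W_{ij}Q_{ij}(S_i\times S_j)=\sum W_{ij}J(u_{ij},u_{ji})$. Hence, if $0<v<1$,
$$\Psi(u)=(N(f)-\lambda)\,v(1-v)\ge0. \tag{8}$$
Call such tables *realizable*. Since $n_1$ can be any number in $[-1,1]$, a table in $\mathcal U$ is realizable if it has an infinite row, or if its two row differences $u_{i+}-u_{i-}$ are equal.

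#### 4.2.2 Tightness of the relaxation

Let $c(a)=\Phi(a)-J(a,a)$ and $\lambda_0=4c(0)$. The next two estimates are proved in Appendices A and B.

**Lemma 4.2 (Narrow tables have large cuts).** *If all entries of $u$ lie in an interval of length $\ell$, then $C(u)\ge\lambda_0e^{-\ell^2/(2\pi)}\,v(1-v)$.*

**Lemma 4.3 (A good half-space).** *Under (5), we have $\lambda\le\lambda_0e^{-\alpha/2}$.*

**Lemma 4.4 (Minimizers of the relaxation).** *Let $u$ minimize $\Psi$ on $\mathcal U$, with $0<v(u)<1$. Then $u$ is finite, $\Psi(u)=0$, and*
$$u_{++}-u_{+-}=u_{-+}-u_{--}\in\{D,-D\}.$$

*Proof.* By (7), $\Psi(u)\le0$. Suppose a row is infinite. Then $u$ is realizable, and (8) gives $N(f)=\lambda$. By Lemma 3.1, $f$ is an indicator, which forces $S_+=S_-$. One of these sets is trivial, so $v\in\{0,1\}$, a contradiction.

So $u$ is finite. With $\kappa=(1-\lambda)/2+\lambda v\in(0,1)$, differentiation gives
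$$\frac{\partial\Psi}{\partial u_{ij}}=2W_{ij}\,\phi(u_{ij})\Big[\kappa-\Phi\Big(\frac{u_{ji}-ru_{ij}}{s}\Big)\Big].$$
Define $u_0$ by $\Phi((1-r)u_0/s)=\kappa$, and let $z_{ij}=u_{ij}-u_0$. The derivative then has the sign of $rz_{ij}-z_{ji}$. Two feasible variations give the following conditions.

* Varying $u_{ii}$ alone: if $z_{ii}\ne0$, then $u_{ii}-u_{i,-i}=D\operatorname{sign}(z_{ii})$.
* Translating row $i$: its two partial derivatives sum to zero. So $z_{ii}\ge0$ implies $z_{-i,i}\le rz_{i,-i}$.

*Case 1: $z_{++}z_{--}<0$.* By the first condition, the row differences are both $D$ or both $-D$. So $u$ is realizable, and (8) gives $\Psi(u)=0$.

*Case 2: $z_{++}z_{--}\ge0$.* The map $u\mapsto-u$ preserves $\Psi$ and negates $z$, so we may assume $z_{++},z_{--}\ge0$. Write $x=z_{+-}$ and $y=z_{-+}$. The second condition gives $y\le rx$ and $x\le ry$, hence $x,y\le0$. By (6), we also have $x,y\ge-D$.

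It follows that $x-y\le(1-r)|y|\le(1-r)D$, and likewise $y-x\le(1-r)D$. All four $z_{ij}$ therefore lie in $[\min(x,y),\max(x,y)+D]$, an interval of length $\ell\le(2-r)D$. The identity
$$3(1+r)-4r(2-r)^2=(2r-1)^2(3-r)\ge0$$
gives $\ell^2\le4r^2(2-r)^2t^2\le3\alpha$. By Lemmas 4.2 and 4.3,
$$\frac{C(u)}{v(1-v)}\ge\lambda_0e^{-3\alpha/(2\pi)}>\lambda_0e^{-\alpha/2}\ge\lambda.$$
This contradicts $\Psi(u)\le0$, so Case 2 does not occur. ∎

Tables with $v\in\{0,1\}$ have $\Psi=0$, so Lemma 4.4 shows that $\min_{\mathcal U}\Psi=0$. By (7), the table of any optimal set $S$ is then a minimizer. Lemma 4.4 gives equality in (6) for this table. By the equality case of the Neyman–Pearson lemma, $S$ is a half-space with normal $\pm e_1$.

#### 4.2.3 The optimal threshold

The following lemma, proved in Appendix C, completes the proof of Theorem 4.1.

**Lemma 4.5.** *If $p_+=p_-$ and $a\ne0$, then $\{x_1\le a\}$ is not optimal.*

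## 5 Optimal normalized cuts on the line

With more components, a set can no longer be summarized by four numbers. We treat the signal and noise coordinates separately, starting with a result that needs no model for the data.

### 5.1 Optimality of thresholds

**Theorem 5.1 (Optimal cuts on the line).** *For every probability measure $P$ on $\mathbb R$ and every $h>0$, each optimal set is a half-line.*

**Exact computation.** Minimizing the normalized cut is NP-hard on general graphs [19]. For $n$ points on a line, Theorem 5.1 leaves at most $n-1$ candidates, and all of them can be evaluated in $O(n^2)$ operations.

### 5.2 Proof of Theorem 5.1

Let $S$ be optimal, so that $0<\lambda<1$. Define
$$L(A,B)=Q(A\times B)-\lambda m(A)m(B),\qquad\mathcal E(A)=L(A,A^c).$$
Then $\mathcal E\ge0$ and $\mathcal E(S)=0$. For disjoint $A,B$, we have $\mathcal E(A\cup B)=\mathcal E(A)+\mathcal E(B)-2L(A,B)$. Therefore
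$$L(A,B)\ge0\quad\text{whenever }A,B\text{ partition }S\text{ or partition }S^c. \tag{9}$$

By Lemma 3.1, $S=\{T1_S>\kappa\}$, and $T1_S$ is real analytic and nonconstant. So, up to a null set, the line splits into a finite or infinite sequence of consecutive *blocks* of positive mass, lying alternately in $S$ and $S^c$. We must show that there are only two blocks. Passing to the complement if necessary, assume $\zeta:=2m(S)-1\ge0$.

#### 5.2.1 Total positivity

The Gaussian kernel is strictly totally positive [10]: $\det[k(x_i,y_j)]>0$ whenever $x_1<\dots<x_n$ and $y_1<\dots<y_n$. Let $I_1<\dots<I_n$ be ordered sets of positive mass. Integrating this inequality shows that all minors of the matrix $[Q(I_i\times I_j)]$ are positive.

In particular, let $A<I<B$ be a partition into three sets of positive mass, and write $K(A,B)=Q(A\times B)/(m(A)m(B))$. Then
$$K(A,B)<K(A,I)\qquad\text{and}\qquad K(A,B)<K(I,B). \tag{10}$$
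Indeed, $Q(A\times I)\,Q(U\times B)\ge Q(A\times B)\,Q(U\times I)$ for $U\in\{A,I,B\}$, strictly if $U\ne A$. Summing over $U$ gives the first inequality. The second is symmetric.

#### 5.2.2 Distinct blocks are weakly connected

**Lemma 5.2.** *Let $I\ne I'$ be blocks. If both lie in $S$, or if $\zeta=0$, then*
$$K(I,I')\le\lambda\,\frac{1-\zeta}{1-\lambda\zeta}.$$

*Proof.* We first pass to finitely many blocks. Fix $\eta>0$ and a finite run $\mathcal W$ of consecutive blocks that contains $I,I'$ and has $m$-mass at least $1-\eta$. Choose $0<\delta\le\eta$ such that $\delta<(1-\lambda)m(U)^2$ for all $U\in\mathcal W$.

Take a longer finite run, and partition the line into its blocks and the at most two remaining tails. Among unions of these cells that agree with $S$ on $\mathcal W$, let $S'$ minimize $\mathcal E$. If the longer run has mass close enough to $1$, then $\mathcal E(S')\le\delta$.

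Let $I_1<\dots<I_n$ be the blocks of $S'$. Give them signs $\chi_j=1$ in $S'$ and $\chi_j=-1$ outside it. Put
$$M_{ij}=Q(I_i\times I_j),\qquad m_j=m(I_j),\qquad\zeta'=2m(S')-1.$$
Moving $I_j$ to the other side changes $\mathcal E$ by $\sum_{i\ne j}\chi_i\chi_jL(I_i,I_j)$. This change is nonnegative if $I_j$ misses $\mathcal W$, and it is always at least $-\delta$.

Let $g_j=\chi_j-\lambda\zeta'$, which has sign $\chi_j$. Then $(Mg)_j=\sum_i\chi_iL(I_i,I_j)$, so
$$b_j:=\chi_j(Mg)_j\ge M_{jj}-\lambda m_j^2-\delta,$$
and the term $\delta$ can be dropped if $I_j$ misses $\mathcal W$. Since $M_{jj}\ge m_j^2$, our choice of $\delta$ makes every $b_j$ positive.

Let $\Gamma=\operatorname{diag}(b_j/|g_j|)$ and $\Sigma=\operatorname{diag}(\chi_j)$, so that $Mg=\Gamma g$. The signs $\chi_j$ alternate and all minors of $M$ are positive. By Cramer's rule, $\Sigma M^{-1}\Sigma$ has positive entries.

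The positive matrix $\Sigma M^{-1}\Gamma\Sigma$ fixes the positive vector $\Sigma g$. By the Perron–Frobenius theorem, its spectral radius is $1$. It is similar to the positive definite matrix $\Gamma^{1/2}M^{-1}\Gamma^{1/2}$, and hence $M-\Gamma$ is positive semidefinite. So, for $i\ne j$,
$$M_{ij}^2\le(M_{ii}-\Gamma_{ii})(M_{jj}-\Gamma_{jj}),\qquad 0\le M_{jj}-\Gamma_{jj}\le\frac{\lambda m_j^2-\lambda\zeta'\chi_jM_{jj}+\delta}{1-\lambda\zeta'\chi_j}.$$

Apply this to the two distinct blocks of $S'$ that contain $I$ and $I'$, and let $\eta\to0$. These blocks converge in measure to $I$ and $I'$. Under either hypothesis, $\zeta'\chi_j\to\zeta\ge0$ for both of them. Using $Q(U\times U)\ge m(U)^2$ for $U=I,I'$ gives the claim. ∎

#### 5.2.3 Counting the blocks

Suppose $\zeta=0$. By Lemma 5.2, $L(I,I')\le0$ for all distinct blocks. Since $\mathcal E(I)=\sum_{I'\ne I}L(I,I')\ge0$, all these terms vanish. If some block $I$ had blocks on both sides, with unions $A$ and $B$, then $K(A,B)=K(A,I)=\lambda$. This contradicts (10).

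Suppose $\zeta>0$. By Lemma 5.2, $L(I,I')<0$ for distinct blocks in $S$, so (9) forces $S$ to be a single block. If $S^c$ had two blocks $A<S<B$, then (9) would give $K(A,B)\ge\lambda$. By (10), both $L(A,S)$ and $L(S,B)$ would be positive, contradicting $\mathcal E(S)=0$.

In both cases there are exactly two blocks. ∎

## 6 Optimal normalized cuts for many components

We now return to $\mathbb R^d$ and allow arbitrary weights and any number of components.

**Theorem 6.1 (Optimal cuts ignore noise coordinates).** *Let $P$ be a Gaussian mixture with*
$$\lambda<\frac{h^2}{\sigma^2+h^2}. \tag{11}$$
*Then every optimal set depends only on the orthogonal projection onto the affine span of the means. If the means lie on a line, every optimal set is a half-space whose boundary is orthogonal to that line.*

*Condition (11) holds if some hyperplane is at distance at least $\Delta$ from every mean, has a component of weight at least $p$ on each side, and*
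$$\Delta^2>(2\sigma^2+h^2)\log\frac{4(\sigma^2+h^2)}{p^2h^2}.$$

**One gap suffices.** For $h$ comparable to $\sigma$, the theorem needs a single gap of order $\sigma\sqrt{\log(1/p)}$, in any dimension. The components on each side of the gap may overlap freely.

*Proof of Theorem 6.1.* Translate so that the affine span is a linear subspace $V$. Then $P=P_1\otimes\mathcal N(0,\sigma^2I)$ on $V\times V^\perp$. Accordingly $Q=Q_1\otimes Q_2$, where $Q_2$ is the law of a pair $(G,G')$ of Gaussian vectors with correlation $r$. Subscripts $1$ refer to $P_1$.

Let $S$ be optimal and $v=m(S)$. For $z\in V^\perp$, let $S_z\subset V$ be the section of $S$, and put $v_z=m_1(S_z)$ and $g_z=1_{S_z}-v_z$. The set $S_z\times V^\perp$ is either trivial or has normalized cut at least $\lambda$. Therefore
$$\langle g_z,g_z\rangle_1\le(1-\lambda)v_z(1-v_z).$$
The Hermite expansion gives $\operatorname{Cov}(v_G,v_{G'})\le r\operatorname{Var}(v_G)$. Consequently,
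$$\begin{aligned}(1-\lambda)v(1-v)&=Q(S\times S)-v^2=\mathbb E\langle g_G,g_{G'}\rangle_1+\operatorname{Cov}(v_G,v_{G'})\\&\le(1-\lambda)\big[v(1-v)-\operatorname{Var}(v_G)\big]-\tfrac12\mathbb E\langle g_G-g_{G'},g_G-g_{G'}\rangle_1+r\operatorname{Var}(v_G).\end{aligned}$$
Condition (11) says that $1-\lambda>r$. So $v_G$ is constant and $g_G=g_{G'}$ almost surely. Since $Q_2$ has a positive density, almost all sections agree. The common section is optimal for $P_1$, and if $\dim V=1$ it is a half-line by Theorem 5.1.

For the last claim, let $H$ be one side of the hyperplane and use the unnormalized weights in (3). A pair $(i,j)$ on opposite sides has weight at most $p_ip_je^{-2\Delta^2/(2\sigma^2+h^2)}$. For a pair on the same side, both means of $Q_{ij}$ lie on that side at distance at least $\Delta$, so $Q_{ij}(H\times H^c)\le e^{-\Delta^2/(2\sigma^2)}$. Each side has unnormalized volume at least $p^2/2$. Hence
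$$\operatorname{Ncut}(H)\le4p^{-2}e^{-\Delta^2/(2\sigma^2+h^2)}<\frac{h^2}{\sigma^2+h^2}.\qquad∎$$

We have not been able to remove conditions (5) and (11) in general.

**Conjecture 6.2.** *If the means of a Gaussian mixture span a line, then every optimal set is a half-space, for all weights and bandwidths.*

## 7 Finite sample analysis

Let $X_1,\dots,X_n$ be independent draws from $P$, with empirical measure $P_n$. Let $\hat S_n$ minimize the empirical normalized cut $\operatorname{Ncut}_n$ over all bipartitions of the sample. The dimension and bandwidth are fixed, and no balance constraint is imposed.

**Theorem 7.1 (Consistency).** *Suppose $P$ satisfies the assumptions of Theorem 4.1, or those of Theorem 6.1 with collinear means. Then*
$$\inf_HP_n(\hat S_n\triangle H)\to0\quad\text{in probability},$$
*where $H$ ranges over the optimal half-spaces. In the balanced model (4), the fraction of misclustered points, up to exchanging the labels, converges in probability to the Bayes error $\Phi(-\|\mu\|/\sigma)$.*

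*Proof.* Almost surely, $P_n\to P$ weakly. Comparison with a fixed optimal half-space then gives $\limsup\operatorname{Ncut}_n(\hat S_n)\le\lambda<1$.

We first show that $\hat S_n$ does not just cut off outliers. Let $d_i=\sum_jk(X_i,X_j)$. Given $X_i$, this is $1$ plus a sum of $n-1$ independent $[0,1]$-valued variables with mean $\deg(X_i)$. By convexity, replacing them by Bernoulli variables can only increase the mean of $1/d_i$. Thus $\mathbb E[1/d_i\mid X_i]\le1/(n\deg(X_i))$, and
$$\mathbb E\sum_{i:\|X_i\|>R}\frac1{d_i}\le\int_{\|x\|>R}\frac{dP}{\deg}.$$
Fix $\delta>0$. By Lemma 3.2 and Markov's inequality, for large $R$ this sum is at most $(1-\lambda)/4$ with probability at least $1-\delta$. For large $R$, eventually half the sample lies in the ball of radius $R$, and then $d_i\ge ne^{-2R^2/h^2}/2$ on that ball. On these events, (2) applied to $P_n$ gives
$$1-\operatorname{Ncut}_n(\hat S_n)\le\sum_{X_i\in\hat S_n}\frac1{d_i}\le\frac{1-\lambda}4+2e^{2R^2/h^2}P_n(\hat S_n).$$
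The same holds for the complement. So there is $\eta>0$ such that $\eta\le P_n(\hat S_n)\le1-\eta$ with probability at least $1-\delta-o(1)$.

Now fix a sample path with $P_n\to P$, and a subsequence along which these two bounds hold. Along a further subsequence, the restriction of $P_n$ to $\hat S_n$ converges weakly to $fP$, where $0\le f\le1$ and $0<m(f)<1$. The kernel is bounded and continuous, so $\operatorname{Ncut}_n(\hat S_n)\to N(f)$. Hence $N(f)\le\lambda$.

By Lemma 3.1 and Theorem 4.1 or 6.1, $f=1_H$ for an optimal half-space $H$. Since $P(\partial H)=0$, we get $P_n(\hat S_n\triangle H)\to0$ along this subsequence. As $\delta$ was arbitrary, the first claim follows. The second follows from Theorem 4.1 and the law of large numbers. ∎

## 8 Conclusion

We showed that the optimal normalized cut of a balanced two-component Gaussian mixture is the Bayes classifier, and that optimal cuts on the line are always thresholds. For other collinear mixtures, we proved that optimal cuts are hyperplanes under explicit separation conditions. The collinear case left open is that of weakly separated mixtures in dimension at least two, with unequal weights or more than two components.

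## Appendices

Let $\varepsilon=\sqrt{(1-r)/(1+r)}$ and $E(a)=2\Phi(a)-1$. Note that $\varepsilon s=1-r$ and $\varepsilon(1+r)=s$. We have
$$c'(a)=-\phi(a)E(\varepsilon a),\qquad c(a)=\frac1\pi\int_0^\varepsilon\frac{e^{-a^2(1+y^2)/2}}{1+y^2}\,dy. \tag{12}$$
The second identity is Owen's formula [16]. It holds because both sides have the same derivative and vanish at infinity.

### A Proof of Lemma 4.2

The quantity $J(a,a)+J(b,b)-2J(a,b)$ is the probability that $Z$ and $Z'$ both lie between $a$ and $b$, so it is nonnegative. Hence $C(u)\ge\sum W_{ij}c(u_{ij})$.

By (12), $c(a)/c(0)$ is the average of a nonincreasing function of $y$ over $[0,\varepsilon]$, with weight $1/(1+y^2)$. It is therefore at least the average over $[0,1]$. That average is $4\Phi(a)\Phi(-a)$, by the case $r=0$ of (12). Let $A$ be a random variable equal to $\Phi(u_{ij})$ with probability $W_{ij}$. Then
$$C(u)\ge\lambda_0\,\mathbb E[A(1-A)]=\lambda_0\big[v(1-v)-\operatorname{Var}A\big]. \tag{13}$$

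Let $a_0\le a_1$ be the extreme values of $A$, so that $\operatorname{Var}A\le(a_1-v)(v-a_0)$. Expanding and applying the AM–GM inequality gives
$$\begin{aligned}\frac{\operatorname{Var}A}{v(1-v)}&\le a_1(1-a_0)+a_0(1-a_1)-a_0a_1\frac{1-v}v-(1-a_0)(1-a_1)\frac v{1-v}\\&\le\Big(\sqrt{a_1(1-a_0)}-\sqrt{a_0(1-a_1)}\Big)^2=\sin^2\big(\arcsin\sqrt{a_1}-\arcsin\sqrt{a_0}\big).\end{aligned}$$

The function $\omega(x)=\arcsin\sqrt{\Phi(x)}$ has the even derivative $\omega'(x)=\phi(x)/(2\sqrt{\Phi(x)\Phi(-x)})$. With $H(x)=\phi(x)/\Phi(-x)$,
$$2(\log\omega')'(x)=H(x)-H(-x)-2x\le0\qquad(x\ge0),$$
because $H'(x)=1-\operatorname{Var}(Z\mid Z>x)\le1$. So, among intervals of length $\ell$, the centered one maximizes the increment of $\omega$. Therefore
$$\frac{\operatorname{Var}A}{v(1-v)}\le E(\ell/2)^2\le1-e^{-\ell^2/(2\pi)}.$$
The last step is Pólya's inequality [17]: a centered square has no more Gaussian measure than the centered disc of the same area. Substituting into (13) proves the lemma. ∎

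### B Proof of Lemma 4.3

Let $\beta=rt^2$ and $q=1/(1+e^{2\beta})$. Put $c_1=c((1+r)t)$ and $c_2=\frac12-J((1-r)t,-(1-r)t)$. The half-space $S=\{x_1>0\}$ satisfies
$$Q(S\times S^c)=c_1+2W_{+-}(c_2-c_1).$$
Regard these quantities as functions of $t$, with $r$ fixed. Both $c_1$ and $c_2$ equal $c(0)$ at $t=0$, and
$$c_1'=-(1+r)\phi((1+r)t)E(st),\qquad c_2'=(1-r)\phi((1-r)t)E(st).$$
In particular $c_2\ge c_1$. With $\rho=\log(p_+/p_-)$, formula (3) gives $2W_{+-}=1/(1+e^{2\beta}\cosh\rho)\le q$. Hence
$$Q(S\times S^c)\le\Lambda:=c_1+q(c_2-c_1).$$

We have $q'=-4rt\,q(1-q)$ and $q\,\phi((1-r)t)=(1-q)\,\phi((1+r)t)$. So
$$\Lambda'=-2r(1-q)\big[\phi((1+r)t)E(st)+2tq(c_2-c_1)\big].$$
Dropping the denominator in (12) gives $c(a)\le\phi(a)E(\varepsilon a)/a$ for $a>0$. The bracket is therefore at least $(1+r)t\Lambda$. Since $2(1-q)=1+\tanh\beta$ and $\beta'=2rt$, integration yields
$$\Lambda\le c(0)\,(e^\beta\cosh\beta)^{-(1+r)/2}\le\frac{c(0)\,e^{-\alpha/2}}{\cosh^2(\alpha/4)}.$$
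The second inequality uses $\alpha=(1+r)\beta$ and the convexity of $\log\cosh$.

Finally, $|2m(S)-1|\le|W_{++}-W_{--}|\le\tanh|\rho|$. So $\operatorname{Ncut}(S)\le4\Lambda\cosh^2\rho$, and the assumption $|\rho|\le\alpha/4$ gives $\operatorname{Ncut}(S)\le\lambda_0e^{-\alpha/2}$. ∎

### C Proof of Lemma 4.5

Write $b=rt$. Under $Q$, the first coordinate of $X$ has density
$$\psi(a)\propto\phi(a)\cosh(ta)\cosh(ba),$$
and we denote its distribution function by $F$. Given that this coordinate equals $a$, the first coordinate of $Y$ is a mixture of $\mathcal N(ra\pm ts^2,s^2)$ with weights $w_\pm=e^{\pm ba}/(2\cosh ba)$.

Let $S_a=\{x_1\le a\}$ and $B(a)=Q(S_a\times S_a^c)-\lambda F(a)(1-F(a))$. This function is even, nonnegative and vanishes at infinity. We must show that $B(a)>0$ for $a>0$. Differentiation gives $B'=-\psi\,G$, where
$$G=g-\lambda(2F-1),\qquad g(a)=w_+E(\varepsilon a-st)+w_-E(\varepsilon a+st).$$
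By the concavity of $\tanh$, the set $\{a\ge0:a\le(1+r)t\tanh(ba)\}$ is an interval $[0,a_1]$, possibly with $a_1=0$.

*On $[0,a_1]$.* The defining inequality is equivalent to $w_+(st-\varepsilon a)\ge w_-(st+\varepsilon a)$. Since $E(x)/x$ decreases for $x>0$, it follows that $g(a)\le0$. Thus $G(0)=0$ and $G<0$ on $(0,a_1]$.

*On $(a_1,\infty)$.* Using $b+\varepsilon st=t$, we find that $g'(a)/\psi(a)$ is a positive constant times
$$\frac{e^{ra^2/(1+r)}}{\cosh^2(ba)}\left[2\varepsilon e^{-s^2t^2/2}-b\int_{-st}^{st}e^{-y^2/2}\frac{\cosh(\varepsilon ay)}{\cosh(ta)\cosh(ba)}\,dy\right].$$
The first factor has logarithmic derivative $\frac{2r}{1+r}\big(a-(1+r)t\tanh(ba)\big)>0$. The bracket is increasing because $\varepsilon|y|\le t$. So once $g'/\psi$ is positive, it is strictly increasing.

Hence $G'=\psi\cdot(g'/\psi-2\lambda)$ has at most one zero on $(a_1,\infty)$, and can change sign only from negative to positive. Since $G(a_1)\le0$ and $G(\infty)=1-\lambda>0$, there is $a_2\ge0$ with $G<0$ on $(0,a_2)$ and $G>0$ on $(a_2,\infty)$. So $B$ increases strictly on $[0,a_2]$ from $B(0)\ge0$, and then decreases strictly to zero. It is therefore positive on $(0,\infty)$. ∎
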